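# Minimax designs for nonparametric regression — two-stage sampling beats the uniform design on Hölder balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the model $Y_i=g(t_i)+\sigma(t_i)\varepsilon_i$ on $[0,1]$ with independent normal errors, where $|g^{(k)}|$ and $\sigma^2$ are bounded by known constants. For estimating $g^{(v)}$, $0\le v<k$, under integrated mean squared error, we prove that the uniform design is not asymptotically minimax, whichever estimator is used with it. More generally, for each fixed $K$, a two-stage design improves by a constant factor on all deterministic designs whose gaps are at most $K/n$. This contrasts with $L^2$ Sobolev balls, where sequential sampling is known to give no gain. The proof is indirect and does not give the size of the improvement.

*Keywords and phrases:* Nonparametric regression, minimax designs, sequential designs, Hölder balls, least favourable priors

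*AMS Subject Classifications:* Primary 62K05; Secondary 62G08, 62L05

## 1 Introduction

We study the choice of design points $t_i\in[0,1]$ in the nonparametric regression model

$$Y_i=g(t_i)+\sigma(t_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with independent standard normal errors. The aim is to estimate $g^{(v)}$ with small integrated mean squared error. For integers $0\le v<k$ and known constants $\eta,\sigma_0>0$, the pair $(g,\sigma)$ is assumed to lie in

$$\mathcal F_\infty=\Big\{(g,\sigma)\ \Big|\ g\in C^k[0,1],\ \sigma\text{ Hölder continuous},\ \sup|g^{(k)}|^2\le\eta,\ \sup\sigma^2\le\sigma_0^2\Big\}.\tag{1.2}$$

The best design density for a kernel estimate depends on the unknown pair $(g,\sigma)$ [see Müller (1984)]. One remedy is to learn this density sequentially [see Faraway (1990), Cheng, Hall and Titterington (1998) or Zhao and Yao (2012)]. Another is to guard against the worst case. Biedermann and Dette (2000) showed that the uniform density minimizes the maximal asymptotic unweighted error of the kernel estimate. They did so both for $\mathcal F_\infty$ and for a class $\mathcal F_2$ in which the suprema are replaced by integrals. This leaves a basic question. If only the worst case matters, and all estimators and sequential designs are admitted, is anything lost by sampling uniformly?

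The known results suggest that nothing is lost. For estimating $g$ over an $L^2$ Sobolev ball, the equidistant design attains Pinsker's (1980) constant [see Nussbaum (1985)], and Golubev (1992) proved that no sequential design does asymptotically better. Efromovich (2008) treated sequential designs under heteroscedasticity. On Hölder balls, Castro, Willett and Nowak (2005) showed that sequential sampling cannot improve the rate. The gains obtained by these authors and by Bull (2013) concern spatially inhomogeneous functions, whose rough parts can be located.

The present paper shows that on $\mathcal F_\infty$ something is lost. For all $0\le v<k$ and each $K$, two stages suffice to lower the asymptotic minimax risk strictly below that of every deterministic design with gaps at most $K/n$. This covers the uniform design and all designs generated by a positive continuous density.

The reason is as follows. If a fixed design were optimal among two-stage designs, the value of one more observation under a least favourable prior could not depend on the data. This is what happens for the Gaussian priors behind Pinsker's constant. On $\mathcal F_\infty$, however, least favourable priors concentrate asymptotically on functions with $|g^{(k)}|^2=\eta$, and we show that this two-point structure forces the value to vary. The main difficulty is that neither these priors nor the minimax constant are known explicitly.

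Section 2 represents the design problem by a white noise experiment. Section 3 contains the main theorem and reduces it to a proposition about this experiment, which is proved in Section 4.

## 2 Asymptotic representation of the design problem by a white noise experiment

We write $\|\cdot\|_T$ for the norm of $L^2(T)$, and $\mathcal H(T)$ for the functions on an interval $T$ whose $(k-1)$th derivative is Lipschitz with constant 1. The *jet* of $g$ at a point is the value of $(g,\dots,g^{(k-1)})$ there. A *cell* is an interval $[i,i+1]$, $i\in\mathbb Z$. If $T$ has integer endpoints, $\partial T$ is the union of its first and last cell. Constants $C$ do not depend on interval lengths unless a subscript says so.

The substitution

$$g(t)=\sqrt\eta\,h^k g_0(t/h)\tag{2.1}$$

turns (1.1) into a model for $g_0\in\mathcal H[0,1/h]$ with variances at most $N=\sigma_0^2/(\eta h^{2k})$. The integrated squared error for $g^{(v)}$ is $\eta h^{2(k-v)+1}$ times that for $g_0^{(v)}$.

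An *intensity* is a bounded measurable function $\xi\ge0$, and $\xi(T)=\int_T\xi$. Observing $g$ with intensity $\xi$ means observing $\xi g\,dx+\sqrt\xi\,dB$, where $B$ is a Brownian motion. Intensities of independent observations add. Conversely, an observation can be split into independent components by randomization.

Let $\Pi$ be the projection onto functions that are polynomials of degree less than $k$ on each cell. An observation of intensity 1 gives the *pilot estimate* $\bar g=\Pi g+\Pi\dot B$. By Taylor's formula,

$$|\bar g^{(j)}-g^{(j)}|\le C(1+|Z_I|)\quad\text{on each cell }I,\qquad 0\le j<k,\tag{2.2}$$

with independent standard normal vectors $Z_I\in\mathbb R^k$. Thus $\|\bar g^{(j)}-g^{(j)}\|_T$ has all $L^q$ norms of order $|T|^{1/2}$, and exceeds $C_1|T|^{1/2}$ with probability at most $e^{-|T|}$. By Jensen's inequality, the moment bounds also hold for any posterior mean based on data that include this observation.

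To *truncate* an estimator is to project it onto an $L^2$ ball centred at $\bar g^{(v)}$. This does not increase the error if $g^{(v)}$ lies in the ball. Otherwise the new error is at most $2\|\bar g^{(v)}-g^{(v)}\|$.

A *two-stage procedure* on $[0,L]$ draws an intensity $\xi_1$ from a finite list and observes. It then uses the result, and possibly randomization, to choose $\xi_2$ from a finite list, observes again, and returns an estimate $\hat g$. For a price $\lambda\ge0$ its *cost* at $g$ is

$$E_g\Big[\|\hat g-g^{(v)}\|^2+\lambda\int(\xi_1+\xi_2)\Big].\tag{2.3}$$

We need the following form of the minimax theorem [see Le Cam (1986)].

**Lemma 2.1** *For given finite lists, the minimax cost over $\mathcal H[0,L]$ equals the supremum of the Bayes costs over finitely supported priors.*

**Proof:** For each pair $i=(\xi_1,\xi_2)$, let $q_i$ be the probability of using it given the first-stage data, and put $m_i=q_i\hat g_i$. The constraints on the $q_i$ are linear. With likelihood ratios $\Lambda_g^i$ relative to $g=0$, the cost is

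$$\sum_iE_0\,\Lambda^i_g\Big\{\|m_i-q_ig^{(v)}\|^2/q_i+\lambda q_i\int(\xi_1+\xi_2)\Big\}.$$

This is convex and lower semicontinuous in $(q,m)$, and its sublevel sets for $g=0$ are weakly compact in $L^2$. Separation of convex sets proves the claim for finitely many functions $g$, and compactness extends it to all of them. □

Call a prior on $\mathcal H(T)$ *pinned* if its jets at both endpoints are non-random. Let $\beta_T(\xi)$ be the supremum, over pinned priors, of the Bayes risk for $g^{(v)}$ on $T$ under intensity $\xi$. Independent pinned functions on adjacent intervals can be joined by adding non-random polynomials. Hence, for any partition of $T$ into intervals $T_i$,

$$\sum_i\beta_{T_i}(\xi)\le\beta_T(\xi).\tag{2.4}$$

The next lemma shows that a few additional observations can replace knowledge of the jets. For $|T|=\ell\ge4$ and a large constant $C_0$ put

$$e_T=\{\xi+C_0(\log\ell+\xi(\partial T))\}\,1_{\partial T}.$$

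**Lemma 2.2** *Let $\xi\ge1$. There is an estimator $G_T$, based on intensity $\xi+e_T$ on $T$, such that $\|G_T-\bar g^{(v)}\|_T\le C_1\sqrt\ell$ and*

$$\sup_{g\in\mathcal H(T)}E_g\|G_T-g^{(v)}\|_T^2\le\beta_T(\xi)+C.$$

**Proof:** Let $T=[0,\ell]$. By Lemma 2.1 and truncation, it suffices to bound the Bayes risk of a finitely supported prior.

Choose a smooth $\chi:T\to[0,1]$ that equals 1 on $[1,\ell-1]$ and vanishes within distance $1/2$ of the endpoints. Let $g^\circ$ agree with $g$ on $[1,\ell-1]$ and have $k$th derivative $\chi g^{(k)}$. On $[0,1]$,

$$g^\circ(x)=g(x)-\int_1^x\frac{(x-y)^{k-1}}{(k-1)!}(1-\chi(y))g^{(k)}(y)\,dy .$$

Integrating by parts $k$ times, and treating the last cell alike, gives $|g^\circ-\chi g|\le C\|g\|_{\partial T}$. Near the two endpoints $g^\circ$ equals polynomials $P_0g$ and $P_1g$ of degree less than $k$. They are linear in $g$, and their coefficients about these endpoints are bounded by $C\|g\|_{\partial T}$.

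Let $V_0,V_1$ be polynomials of degree less than $k$ whose coefficients are independent and centred normal with variance $1/(C'\log\ell)$. Let $\chi_0,\chi_1$ be smooth cutoffs that equal 1 near the respective endpoint and are supported within distance $1/2$ of it. Put

$$U_i=P_ig+V_i,\qquad \tilde g=g^\circ+\chi_0V_0+\chi_1V_1 .$$

For large $C'$ the event $\Omega=\{\tilde g\in\mathcal H(T)\}$ has probability at least $1-\ell^{-2}$.

Suppose that we observe $U_0$, $U_1$, and $\tilde g$ with intensity $\xi$. After $\chi_0U_0+\chi_1U_1$ is subtracted from the signal, this is a Gaussian shift experiment whose mean is linear in $g$. The squared norm of its standardized mean is at most

$$\int_Tg^2\xi+\int_{\partial T}g^2\xi+C(\log\ell+\xi(\partial T))\|g\|_{\partial T}^2\le\int_Tg^2(\xi+e_T).$$

It can therefore be simulated from intensity $\xi+e_T$, by applying a linear contraction and adding noise.

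Given $\Omega$, $U_0$ and $U_1$, the law of $\tilde g$ is pinned, and $\tilde g=g$ on $[1,\ell-1]$. So some estimator of $g^{(v)}$ on $[1,\ell-1]$ has risk at most $\beta_T(\xi)$ given $\Omega$. Complete it by the pilot on $\partial T$ and truncate at radius $C_1\sqrt\ell$. By (2.2) and the Cauchy–Schwarz inequality, the end cells and the exceptional events contribute at most $C$. □

**Lemma 2.3** *Let a procedure on $[0,L]$ and $\delta>0$ be given. For large $N$ it can be imitated, in the same number of stages, by point observations with normal errors of unknown variances at most $N$. Uniformly in $g\in\mathcal H[0,L]$ and in the variances, the risk increases by at most $\delta$. The mean and the maximum of the number of observations, divided by $N$, exceed those of $\int(\xi_1+\xi_2)$ by at most $\delta$.*

**Proof:** Add a small constant intensity to the first stage, form a pilot from it, and truncate at a large radius. This changes risk and total intensity arbitrarily little, and makes the loss uniformly square integrable.

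Divide $[0,L]$ into bins of length $b$. For each intensity $\xi$ in use and each bin of positive mass, take the $k$ nodes $x_i$ and weights $w_i$ of Gaussian quadrature for the weight $\xi$. The quadrature is exact for products of polynomials of degree less than $k$. Hence independent variables $\mathcal N(g(x_i),1/w_i)$, together with auxiliary noise, reproduce exactly an observation with intensity $\xi$ of the piecewise polynomial interpolant of $g$. This interpolant is within $b^k$ of $g$.

Take $\lceil Nw_i\rceil+1$ observations at $x_i$. To their mean add normal noise of variance $(1/w_i-\hat V_i)_+$, where $\hat V_i$ is the usual estimate of the variance of that mean. Given $\hat V_i$, the result is normal with mean $g(x_i)$ and variance at most $2/w_i$. This variance tends to $1/w_i$ in probability, uniformly in the unknown variances.

Letting $N\to\infty$ and then $b\to0$, the simulated data therefore approach the ideal data uniformly in total variation. The loss remains uniformly square integrable, and the claim follows. □

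## 3 Two-stage designs reducing the maximum integrated mean squared error

For $K\ge2$, consider the deterministic designs $0\le t_1\le\dots\le t_n\le1$ all of whose gaps, including $t_1$ and $1-t_n$, are at most $K/n$. Repeated points are allowed. Define

$$R_{n,K}=\inf\ \sup_{(g,\sigma)\in\mathcal F_\infty}E\int_0^1\{\hat g(t)-g^{(v)}(t)\}^2dt,\tag{3.1}$$

where the infimum is over all these designs and all estimators.

Let $R_n^{(2)}$ be the corresponding infimum over two-stage designs. Here a first batch of points is chosen in advance, and a second batch is chosen after the first responses have been seen. Randomization and repeated points are allowed, and the total number of observations never exceeds $n$.

**Theorem 3.1** *In the model (1.1) with normal errors, for all integers $0\le v<k$ and every $K\ge2$,*

$$\limsup_{n\to\infty}\frac{R_n^{(2)}}{R_{n,K}}<1 .$$

The proof rests on the following proposition. There $L$ and $\ell$ are powers of two, and a *block* is a dyadic subinterval of $[0,L]$.

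**Proposition 3.2** *Let $\lambda,\gamma,C_2>0$, and let $L$ be sufficiently large. Suppose that an intensity $\xi\ge2$ on $[0,L]$ satisfies*

$$\beta_{[0,L]}(\xi)+\lambda\,\xi([0,L])\le\gamma L+C_2\log L,\tag{3.2}$$

$$\sum_{\text{blocks }|T|=\ell}\xi(\partial T)\le C_2\frac L\ell\log^2\ell,\qquad\ell=4,8,\dots,L.\tag{3.3}$$

*Then some two-stage procedure on $[0,L]$ has maximal cost less than $\gamma L$.*

**Proof of Theorem 3.1:** Put $S=6K$ and choose $h$ in (2.1) so that $N=nh/S$. Define

$$\rho=\frac{2(k-v)}{2k+1},\qquad r_n=\eta h^{2(k-v)},\qquad c=\liminf_{n\to\infty}\frac{R_{n,K}}{r_n},\qquad\lambda=\frac{\rho c}S,\qquad\gamma=c+\lambda S.$$

The sequence $r_n$ has the order $n^{-\rho}$ of the minimax rate, so $c<\infty$ [see Stone (1982)]. Two-point bounds on the cells that contain at most twice the average number of points give $c>0$. We show in three steps that $\limsup R^{(2)}_n/r_n<c$.

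(1) *From designs to intensities.* Along a subsequence, take admissible designs with minimax risk $(c+o(1))r_n$, and rescale them. Divide each cell into $\lfloor nh/(2K)\rfloor$ equal bins. Let $\xi$ be constant on each bin, with mass equal to the number of its design points divided by $N$. Every bin contains a point, so $\xi\ge2$ for large $n$. The total mass is at most $S/h$.

For fixed $L$ and any family of non-overlapping intervals $T$ of length $L$ with integer endpoints, we claim that

$$\sum_T\beta_T(\xi)\le(c+o(1))/h.\tag{3.4}$$

To see this, take $\sigma\equiv\sigma_0$ and join independent pinned priors on these intervals. Such functions may be used in (3.1), by mollification and Fatou's lemma. After a known polynomial is subtracted on $T$, both $g'$ and $g^{(v)}$ are bounded by $C_L$.

Replacing each $g(t_i)$ by the average of $g$ over its bin changes the law of the data on $T$ by at most $C_L\xi(T)^{1/2}/(nh)$ in total variation. The modified data can be simulated from intensity $\xi$. Since $nh\to\infty$, these errors sum to $o(1/h)$, and (3.4) follows.

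Now choose the offset of a grid of such intervals so that $\sum_T\xi(\partial T)\le2S/(Lh)$. Apply Lemma 2.2 on each interval, with $L$ and then $n$ large. For every $\delta>0$ this gives a one-stage procedure $\mathcal O_\delta$, on an interval of some length $L'$, with total intensity at most $(S+\delta)L'$ and maximal risk at most $(c+\delta)L'$.

(2) *A gain on one interval.* We claim that for some $L$ and $\delta_0>0$ there is a two-stage procedure $\mathcal S$ on $[0,L]$ with maximal cost at most $(\gamma-2\delta_0)L$. Suppose not.

Fix a power of two $L\ge4$. Restrict $\xi$ to an interval of length $L$ with a uniformly distributed integer endpoint, and identify this interval with $[0,L]$. By Lemma 2.2 and our supposition, for a suitable $C$,

$$\Xi=\beta_{[0,L]}(\xi)+\lambda\xi([0,L])-\gamma L+C\{\log L+\xi(\partial[0,L])\}\ge0 .$$

Applying (3.4) to each residue class modulo $L$ gives $E\,\Xi\le C\log L$ for large $n$. The variable

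$$\Gamma=\sum_{\ell=4,8,\dots,L}\frac{\ell}{L\log^2\ell}\sum_{|T|=\ell}\xi(\partial T)$$

has mean at most $C$. By Markov's inequality, some position satisfies both $\Xi\le3E\,\Xi$ and $\Gamma\le3E\,\Gamma$. It satisfies (3.2) and (3.3) with $C_2$ independent of $L$, which contradicts Proposition 3.2.

(3) *Meeting the budget.* Fix a small $\vartheta>0$. Cover $[0,\vartheta]$, up to $o(1)$, by intervals of length $Lh$. On each of them imitate $\mathcal S$ as in Lemma 2.3. Write $n(\vartheta+d)$ for the number of observations that this requires. The variable $d$ is known after the first stage, and $|d|\le C\vartheta$. By the cost bound, this region contributes at most

$$(c-\delta_0)\vartheta-\rho c\,Ed+o(1)$$

to the risk divided by $r_n$.

The rest of $[0,1]$ is sampled in the second stage only, by imitating copies of $\mathcal O_\delta$. We use a scale

$$h'=h\{1-d/(1-\vartheta)\}^{-1/(2k+1)}(1+O(\delta)),$$

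chosen so that a whole number of copies fits and the remaining observations suffice. Given $d$, this region contributes at most

$$(c+O(\delta))(1-\vartheta)\{1-d/(1-\vartheta)\}^{-\rho}\le c(1-\vartheta)+\rho c\,d+C\vartheta^2+O(\delta).$$

The terms in $d$ cancel in expectation. Letting $\delta\to0$ gives $\limsup R_n^{(2)}/r_n\le c-\delta_0\vartheta+C\vartheta^2$, which is less than $c$ for small $\vartheta$. □

**Example 3.3.** Let $k=2$ and $v=0$, the case for which Biedermann and Dette (2000) tabulate efficiencies. Quantile designs of a positive continuous density $f$ have gaps at most $1/((n-1)\min f)$. So Theorem 3.1 applies to the uniform design, and to Müller's locally optimal designs whenever their density is positive. It also applies to any deterministic design that spends a fixed positive fraction of its points on an equidistant grid. In each case a two-stage design has a strictly smaller minimax constant at the rate $n^{-4/5}$.

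**Remark 3.4.** The gain obtained here is not explicit and may depend on $K$. The theorem does not decide whether two-stage designs also beat fixed designs without any restriction on the gaps, for instance designs concentrated on a lattice of mesh comparable to $h$.

## 4 Non-optimality of fixed designs in the white noise experiment

We prove Proposition 3.2 by contradiction. Suppose that along a sequence $L\to\infty$ there are intensities $\xi\ge2$ satisfying (3.2) and (3.3), while every two-stage procedure has maximal cost at least $\gamma L$. Write

$$\beta=\beta_{[0,L]}(\xi),\qquad e=e_{[0,L]},\qquad e^{(\ell)}=\sum_{|T|=\ell}e_T,\qquad D_\ell=\frac L\ell\log^3\ell .$$

Then $\int e^{(\ell)}\le C(L/\ell)\log^2\ell$ and $\log^3L\le CD_\ell$.

Consider procedures with first stage $\xi+e-t$, where $0\le t\le1$. Let the second stage $\xi_2$ be constant on cells with values in $[0,2]$, possibly plus one of the $e^{(\ell)}$. Rounding these parameters to multiples of $1/L$, so as to increase the intensities, produces finite lists and adds at most $2\lambda$ to the cost. By Lemma 2.1 and (3.2), there is a finitely supported prior under which all these procedures satisfy

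$$\text{Bayes risk}\ \ge\ \beta-C\log^2L+\lambda tL-\lambda E\int\xi_2 .\tag{4.1}$$

From now on, $E$ includes integration over this prior.

Let $M(t)$ be the Bayes risk of the first stage alone. Given its data, let $F$ be the posterior mean of $g^{(v)}$, and let $A(z,y)$ be the posterior covariance of $g(z)$ and $g^{(v)}(y)$. When a constant intensity grows continuously, the filtering equation shows that $F$ is a martingale whose quadratic variation has rate $\iint A^2$. Thus $M'(t)=E\iint A^2$ [see Guo, Wu, Shamai and Verdú (2011) for the scalar identity].

Lemma 2.2 gives $M(0)\le\beta+C$. By (4.1), the derivative $M'$ must then reach $(\lambda-C/\log L)L$ somewhere in $[0,L^{-1}\log^3L]$. Fix the first such $t$, and call the corresponding first-stage data the *base data*. They satisfy

$$M(t)\le\beta+C\log^3L,\qquad E\iint A^2\ge(\lambda-o(1))L.\tag{4.2}$$

We realize the base data as independent components of intensities $1$, $\xi-1-t$ and $e$. The first is written $dY=g\,dx+dB$. We also introduce independent observations of intensities $t$ and $e^{(\ell)}$, which are not part of the base data. The components $1$, $\xi-1-t$ and $t$ have total intensity $\xi$, and we call them the *main data*.

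For a block $T$ of length $\ell\ge4$, compute $G_T$ from the main data and the component $e^{(\ell)}$ on $T$. Put

$$\mathcal L_T=\|G_T-g^{(v)}\|_T^2,\qquad X_T=\mathcal L_T-\|F-g^{(v)}\|_T^2 .$$

The first lemma says that the Bayes estimate has nearly the same loss as these local estimates.

**Lemma 4.1** *There are $a>0$ and $q>1$ such that, for $\ell=4,8,\dots,L$,*

$$\sum_{|T|=\ell}E\mathcal L_T\ge\beta-CD_\ell,\qquad\Big(\frac\ell L\sum_{|T|=\ell}E|X_T|^q\Big)^{1/q}\le C\ell^{1/2-a}.$$

**Proof:** Let $F^+$ be the posterior mean after the second stage $t+e^{(\ell)}$. By (4.1), its risk is at least $\beta-CD_\ell$, which gives the first claim.

Both $F$ and $G=(G_T)$ are based on these enlarged data. Both have risk at most $\beta+CD_\ell$, by (4.2), (2.4) and Lemma 2.2. Orthogonality gives

$$E\|F-F^+\|^2+E\|G-F^+\|^2\le CD_\ell.\tag{4.3}$$

Let $\nu_T$ be the largest eigenvalue of the posterior covariance operator of $g^{(v)}$ on $T$, given the enlarged data. Let $\varphi_T$ be a corresponding unit eigenfunction. Add a further constant intensity $\epsilon=\ell^{-1/4}$. By (4.1), this lowers the Bayes risk by at most $\lambda\epsilon L+CD_\ell$.

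From the new data alone, fit polynomials of degree less than $k$ on bins of length $b=1/\lceil\ell^{1/(4k)}\rceil$. This estimates $\langle\varphi_T,g^{(v)}\rangle$ with mean squared error at most $C(b^{2(k-v)}\ell+b^{-2v}/\epsilon)$. The total reduction in risk is at least the sum of the reductions for the orthonormal directions $\varphi_T$. Hence

$$\frac\ell L\sum_TE\nu_T\le C\big(\epsilon\ell+\log^3\ell+b^{2(k-v)}\ell+b^{-2v}/\epsilon\big)\le C\ell^{1-1/(4k)}.$$

Now

$$X_T=\|G-F^+\|_T^2-\|F-F^+\|_T^2+2\langle G-F,\,F^+-g^{(v)}\rangle_T .$$

Given the enlarged data, the inner product has mean zero and variance at most $\nu_T\|G-F\|_T^2$. With (4.3), the average of $E|X_T|$ over the blocks is therefore at most $C\ell^{1/2-1/(8k)}\log^3\ell$. Also $EX_T^2\le C\ell^2$ by (2.2). Interpolation between these two bounds gives the second claim for $q$ close to 1. □

For a cell $I$, the value of additional observations in $I$ is measured by

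$$Q_I=\int_I\int_0^LA(z,y)^2\,dy\,dz .$$

For a power of two $R\ge4$, let $Q_I^R$ be the same integral with $y$ restricted to the block of length $R$ that contains $I$.

**Lemma 4.2** *We have*

$$\frac1L\sum_IE(Q_I-Q_I^R)\le CR^{-a},\qquad\lim_{L\to\infty}\frac1L\sum_IE|Q_I-\lambda|=0 .$$

**Proof:** Let $T$ and $W$ be different blocks of length $\ell$. Put

$$\Sigma_W=\int_W(g-\Pi g)\,dB-\|\Pi\dot B\|_W^2+k\ell .$$

Given $g$, this is the Gaussian divergence of the vector field $(g-\bar g)1_W$. It is centred, and all its $L^r$ norms are of order $\sqrt\ell$.

The derivative of $F(y)$ with respect to the noise $\dot B(z)$ is $A(z,y)$. Gaussian integration by parts, followed by conditioning on the base data, gives

$$E\big[\|F-g^{(v)}\|_T^2\,\Sigma_W\big]=2E\int_W\!\int_TA(z,y)\,(F-g^{(v)})(y)\,(g-\bar g)(z)\,dy\,dz=-2E\int_W\!\int_TA^2 .$$

Since $\mathcal L_T$ does not involve the noise on $W$, we have $E[\mathcal L_T\Sigma_W]=0$. Therefore

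$$E\int_W\int_TA^2=\tfrac12E[X_T\Sigma_W].$$

Sum over the pairs $(T,W)$ that form the two halves of a block of length $2\ell$. By Hölder's inequality and Lemma 4.1, the sum is at most $CL\ell^{-a}$. Summing over $\ell=R,2R,\dots,L/2$ proves the first claim.

Next, use a second stage of intensity $\epsilon$ on the union $U$ of the cells with $Q_I^R>\lambda$. Let $dY'$ be the new observation, centred by its conditional mean given the base data. For $y$ in a block $T$ of length $R$, use the estimate

$$F(y)+\int_{U\cap T}A(z,y)\,dY'(z).$$

Expanding the square and using the moment bounds from (2.2), we see that this lowers the risk by at least $\epsilon E\sum_{I\subset U}Q_I^R-C_R\epsilon^2L$. By (4.1) and (4.2), the reduction is at most $\lambda\epsilon E|U|+C\log^3L$. Hence

$$\frac1L\sum_IE(Q_I^R-\lambda)_+\le C_R\epsilon+\frac{C\log^3L}{\epsilon L}.$$

Let $L\to\infty$, then $\epsilon\to0$, and then $R\to\infty$. The average of $E(Q_I-\lambda)_+$ tends to zero. By (4.2), the average of $EQ_I$ is at least $\lambda-o(1)$, and the second claim follows. □

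We now show that the prior concentrates on functions with $|g^{(k)}|=1$. Write $s=g^{(k)}$, and let $s^\delta$ be obtained by averaging $s$ over dyadic intervals of length $\delta$.

**Lemma 4.3**

$$\lim_{\delta\to0}\ \limsup_{L\to\infty}\ \frac1LE\int_0^L(1-|s^\delta|)=0 .$$

**Proof:** We use the slack $w=1-|s^\delta|$ to add a random perturbation that the data can hardly detect.

Fix a small dyadic $\epsilon$ and put $\ell=\epsilon^{-4k}$. Call a dyadic interval $J$ of length $\epsilon$ *good* if $\xi(J)\le\epsilon^{3/4}$ and $J$ is not contained in $\partial T$ for any block $T$ of length $\ell$. By (3.2) we have $\xi([0,L])\le CL$, so the other intervals have total length at most $CL\epsilon^{1/4}$.

On a good $J$, choose a polynomial $P$ of degree at most $k$ with $\max_J|P|=1$ that is orthogonal, for the weight $w$, to all polynomials of degree less than $k$. There is then a function $u_J$, supported on $J$ and with vanishing jets at both ends, such that $u_J^{(k)}=wP$ on $J$. It satisfies $|u_J^{(j)}|\le\epsilon^{k-j}$. If $\bar w_J$ is the mean of $w$ on $J$, then

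$$\|u_J^{(v)}\|^2\ge C^{-1}\epsilon^{2(k-v)+1}\,\bar w_J^{\,4k+2}.\tag{4.4}$$

Indeed, rescale $J$ to $[0,1]$. The Remez inequality [see Borwein and Erdélyi (1995)] states that $\{|P|\le r\}$ has measure at most $4r^{1/k}$. Taking $r=(\bar w_J/8)^k$ gives $\int wP^2\ge C^{-1}\bar w_J^{2k+1}$. On the other hand, $\int wP^2=\pm\int u_J^{(v)}P^{(k-v)}\le C\|u_J^{(v)}\|$.

Put $u=\sum_J\tau_Ju_J$, summed over good intervals, with independent symmetric signs $\tau_J$. Let $E'$ denote expectation when the main data have signal $g+u$. Since $u$ vanishes on the support of $e^{(\ell)}$, all data used by $G=(G_T)_{|T|=\ell}$ have this signal.

On each block $T$ of length $\ell$, let $g_\delta$ have $k$th derivative $s^\delta$ and the same jet as $g$ at the left endpoint. Then $g_\delta+u\in\mathcal H(T)$, and the jets of $g$ and $g_\delta$ differ by at most $C_\ell\delta$. The loss of $G_T$ has bounded second moment. A total variation bound therefore shows that its risks at $g+u$ and $g_\delta+u$ differ by at most $C_\ell\delta^{1/2}(1+\xi(T))$. By Lemma 2.2 and (2.4),

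$$E'\|G-g^{(v)}-u^{(v)}\|^2\le\beta+CL/\ell+C_\ell\delta^{1/2}L.\tag{4.5}$$

We expand the left side. Put $\kappa_J=\int u_J^2\xi\le\epsilon^{2k+3/4}$. Given $g$ and the data, the mean of $\tau_J$ is the hyperbolic tangent of a variable with second moment $\kappa_J+\kappa_J^2$. The Cauchy–Schwarz inequality gives

$$|E'\langle G-g^{(v)},u^{(v)}\rangle|\le CL\,\epsilon^{k+3/8}\epsilon^{k-v}.\tag{4.6}$$

Given $g$, the likelihood ratio of the perturbed main data on a block $T$ is

$$\Lambda_T=\prod_{J\subset T}\Lambda_J,\qquad\Lambda_J=e^{-\kappa_J/2}\cosh\big(\sqrt{\kappa_J}\,\zeta_J\big),$$

with independent standard normal variables $\zeta_J$. The factors have mean 1 and satisfy $\|\Lambda_J-1\|_r\le C_r\kappa_J$. For $|T|=m\le\ell$ we have $\sum_{J\subset T}\kappa_J^2\le m\epsilon^{4k+1/2}\le1$. So $\|\Lambda_T\|_r\le C_r$, and Burkholder's inequality gives

$$\|\Lambda_T-1\|_r\le C_r\sqrt m\,\epsilon^{2k+1/4}.\tag{4.7}$$

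For a block of length $\ell$, write its loss as a telescoping sum. The terms are the losses $\mathcal L_T$ of its sub-blocks of length 4, and the differences

$$\mathcal L_T-\mathcal L_{T_1}-\mathcal L_{T_2}=X_T-X_{T_1}-X_{T_2}$$

over its sub-blocks $T$ of length at least 8, with halves $T_1,T_2$. Given $g$, each term is independent of the factors $\Lambda_J$ outside its own block. Hölder's inequality, (4.7) and Lemma 4.1 give

$$\Big|E'\|G-g^{(v)}\|^2-\sum_{|T|=\ell}E\mathcal L_T\Big|\le C\sum_{m=4,8,\dots,\ell}\frac Lm\,m^{1/2-a}\sqrt m\,\epsilon^{2k+1/4}\le CL\epsilon^{2k+1/4}.\tag{4.8}$$

Combine (4.5), (4.6) and (4.8) with the first claim of Lemma 4.1. For all $\delta$ below a threshold that depends on $\epsilon$ but not on $L$, we obtain

$$E\|u^{(v)}\|^2\le CL\epsilon^{2(k-v)+1/4}.$$

By (4.4) and Jensen's inequality, $L^{-1}E\int w\le C\epsilon^{1/(16k+8)}$. Since $\epsilon$ is arbitrary, the lemma follows. □

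The last lemma shows that the conclusions of Lemmas 4.2 and 4.3 are incompatible. It treats a change of the data as an exponential tilt of the posterior, a viewpoint familiar from Eldan (2013).

For a probability measure $\mu$ on $\mathcal H(\mathbb R)$ and $\phi\in L^1(\mathbb R)$, let $\mu^\phi$ have $\mu$-density proportional to $\exp(\int\phi s)$. Let $A^\phi(z,y)$ be the covariance of $g(z)$ and $g^{(v)}(y)$ under $\mu^\phi$.

**Lemma 4.4** *Suppose that under $\mu$ the jet at 0 has a finite second moment, and that almost surely $|s|=1$ almost everywhere. Let $\lambda>0$ and let $\Phi$ be dense in $L^1(\mathbb R)$. Then it is impossible that*

$$\|A^\phi\|_{I\times\mathbb R}^2=\lambda\qquad\text{for all }\phi\in\Phi\text{ and all cells }I.\tag{4.9}$$

**Proof:** Assume (4.9) and fix $I$. All norms below are those of $L^2(I\times\mathbb R)$.

By Fubini's theorem, almost every $x$ is *regular*: $\mu$-almost surely, $x$ is a Lebesgue point of $s$ and $s_x=\pm1$. We also allow tilts $\psi$ that are finite combinations of point masses $\delta_x$ at regular points. For these, and for $\psi\in L^1$, the variable $\langle\psi,s\rangle$ is a bounded almost sure limit of variables $\int\phi s$ with $\phi\in\Phi$. Fatou's lemma gives

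$$\|A^\psi\|^2\le\lambda.\tag{4.10}$$

Let $(\tilde g,\tilde s)$ be an independent copy of $(g,s)$ under $\mu$. Put

$$\Theta(z,y)=\tfrac12(g-\tilde g)(z)\,(g-\tilde g)^{(v)}(y),\qquad\mathcal Z(\psi)=Ee^{\langle\psi,s\rangle},$$

$$H(\psi)=\mathcal Z(\psi)^2A^\psi=E\big[\Theta\,e^{\langle\psi,s+\tilde s\rangle}\big],\qquad H_j(x_1,\dots,x_j)=E\Big[\Theta\prod_{i=1}^j(s_{x_i}+\tilde s_{x_i})\Big].$$

For $r\in\{-2,0,2\}$ we have $r=(e^r-e^{-r})/\sinh2$. Hence, at regular points,

$$H_j(x_1,\dots,x_j)=(\sinh2)^{-j}\sum_{\tau\in\{\pm1\}^j}\tau_1\cdots\tau_j\,H\Big(\sum_i\tau_i\delta_{x_i}\Big).$$

With (4.10), this gives $\|H_j\|\le5^j\sqrt\lambda$. The series

$$H(\phi)=\sum_{j\ge0}\frac1{j!}\int H_j(x_1,\dots,x_j)\,\phi(x_1)\cdots\phi(x_j)\,dx_1\cdots dx_j$$

therefore converges in norm and is continuous on $L^1$. So (4.9) holds for every $\phi\in L^1$, that is, $\|H(t\phi)\|^2=\lambda\mathcal Z(t\phi)^4$ for all real $t$.

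Let $x$ be regular and a Lebesgue point of the bounded Hilbert space valued function $H_1$. This holds for almost every $x$. Take for $\phi$ the uniform density on an interval centred at $x$, and let the interval shrink. Then $\int H_1\phi\to H_1(x)$ in norm. Also $\iint H_2\,\phi\otimes\phi\to H_2(x,x)$ weakly, since it is bounded and converges pointwise.

The coefficients of $t$ and $t^2$ in $\|H(t\phi)\|^2$ are

$$2\Big\langle H_0,\int H_1\phi\Big\rangle\qquad\text{and}\qquad\Big\|\int H_1\phi\Big\|^2+\Big\langle H_0,\iint H_2\,\phi\otimes\phi\Big\rangle .$$

Both pass to the limit, as do the coefficients of $\mathcal Z(t\phi)^4$. Consequently,

$$\|A^{t\delta_x}\|^2=\lambda+O(t^3)\qquad(t\to0).\tag{4.11}$$

Suppose that $p_0=\mu(s_x=1)$ lies in $(0,1)$. The tilted measure $\mu^{t\delta_x}$ is the mixture $p\mu_++(1-p)\mu_-$ of the conditional laws given $s_x=\pm1$, and $p=p(t)$ has positive derivative. Let $A_\pm$ be the covariances under $\mu_\pm$, and let $\Delta$ be the difference of their mean functions. Then

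$$A^{t\delta_x}(z,y)=pA_+(z,y)+(1-p)A_-(z,y)+p(1-p)\Delta(z)\Delta^{(v)}(y).$$

By (4.10), the coefficients of this quadratic in $p$ lie in $L^2(I\times\mathbb R)$. Its squared norm is thus a polynomial of degree at most four, and by (4.11) it has the form

$$\lambda+a_3(p-p_0)^3+a_4(p-p_0)^4,\qquad a_4=\|\Delta\otimes\Delta^{(v)}\|^2\ge0 .$$

By (4.10), this polynomial is at most $\lambda$ on $(0,1)$. This forces $a_3=0$ and then $a_4=0$. Hence $\Delta^{(v)}$ vanishes on $I$.

As $I$ was arbitrary, $\operatorname{Cov}(s_x,g^{(v)}(y))=0$ for almost every $x$ and all $y$. This is trivially true as well when $p_0\in\{0,1\}$. Integrating against $\phi(x)\phi^{(k-v)}(y)$ gives $\operatorname{Var}(\int\phi s)=0$ for all $\phi\in C_c^\infty$.

Thus $g$ is a non-random function plus a random polynomial. Then $A^0(z,\cdot)$ is a polynomial, and being square integrable it vanishes. This contradicts $\|A^0\|^2=\lambda$. □

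**Proof of Proposition 3.2:** Extend $g$ to $\mathbb R$ with $g^{(k)}=0$ outside $[0,L]$. Let $j$ be uniform on $\{0,\dots,L-1\}$, and let $\bar g_j$ be the pilot polynomial of the cell $[j,j+1]$. Let $\mu_L$ be the law of $(g-\bar g_j)(j+\cdot)$ given $j$ and the base data.

Equip $\mathcal H(\mathbb R)$ with locally uniform convergence of jets. Closed sets on which the jet at 0 is bounded are then compact. Equip the laws on this space with weak convergence together with convergence of the second moment of the jet at 0. By (2.2), the expected fourth moment of this jet under $\mu_L$ is bounded. So the random measures $\mu_L$ are tight, and along a subsequence they converge in distribution to a random measure $\mu$.

For each cell $I$, the map $g\mapsto\int_I(1-|s^\delta|)$ is bounded and continuous, and it dominates $\int_I(1-|s|)$. By Lemma 4.3, almost every realization of $\mu$ is therefore concentrated on functions with $|s|=1$ almost everywhere.

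Fix a cell $I=[i,i+1]$. For a law $\nu$, let $q_R(\nu)$ be the integral over $I\times[i-R,i+R]$ of the squared covariance of $g(z)$ and $g^{(v)}(y)$ under $\nu$. With probability tending to one, $q_R(\mu_L)$ lies between $Q^R_{I+j}$ and $Q_{I+j}$. Lemma 4.2 gives, for $r>0$,

$$\limsup_{L\to\infty}P\big(|q_R(\mu_L)-\lambda|>r\big)\le CR^{-a}/r.\tag{4.12}$$

Now let $\phi\in C_c^\infty$ and $\theta=(-1)^k\phi^{(k)}(\cdot-j)$. With probability tending to one, the support of $\theta$ lies in $[0,L]$. Replacing $dY$ by $dY+\theta\,dx$ then multiplies the likelihood by

$$\exp\Big(\int\theta g\Big)=\exp\Big(\int\phi(x-j)\,s_x\,dx\Big).$$

So $\mu_L^\phi$ has the covariances of the posterior at the shifted data. The law of the shifted data has a density, with respect to the original law, whose second moment is at most $\exp\|\theta\|^2$. By the Cauchy–Schwarz inequality, (4.12) holds for $\mu_L^\phi$ with the bound $C_\phi(R^{-a}/r)^{1/2}$.

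The map $\nu\mapsto q_R(\nu^\phi)$ is continuous, so the same bound holds for $\mu^\phi$. Letting $R\to\infty$ shows that $\|A^\phi\|^2_{I\times\mathbb R}=\lambda$ almost surely under the law of $\mu$. This holds simultaneously for all cells and for all $\phi$ in a countable subset of $C_c^\infty$ that is dense in $L^1$.

Almost every realization of $\mu$ thus contradicts Lemma 4.4. This proves Proposition 3.2 and completes the proof of Theorem 3.1. □

## References

Biedermann, S., Dette, H. (2000). Minimax optimal designs for nonparametric regression — a further optimality property of the uniform distribution. Preprint, Ruhr-Universität Bochum.

Borwein, P., Erdélyi, T. (1995). Polynomials and polynomial inequalities. Springer, New York.

Bull, A.D. (2013). Spatially-adaptive sensing in nonparametric regression. Ann. Statist. 41, 41-62.

Castro, R., Willett, R., Nowak, R. (2005). Faster rates in regression via active learning. Advances in Neural Information Processing Systems 18.

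Cheng, M.-Y., Hall, P., Titterington, D.M. (1998). Optimal design for curve estimation by local linear smoothing. Bernoulli 4, 3-14.

Efromovich, S. (2008). Optimal sequential design in a controlled non-parametric regression. Scand. J. Statist. 35, 266-285.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 532-569.

Faraway, J.J. (1990). Sequential design for the nonparametric regression of curves and surfaces. Computing Science and Statistics 22, 104-110.

Golubev, G.K. (1992). Sequential experimental design for nonparametric estimation of smooth regression functions. Probl. Peredachi Inf. 28(3), 76-79.

Guo, D., Wu, Y., Shamai, S., Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inform. Theory 57, 2371-2385.

Le Cam, L. (1986). Asymptotic methods in statistical decision theory. Springer, New York.

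Müller, H.G. (1984). Optimal designs for nonparametric kernel regression. Statist. Probab. Letters 2, 285-290.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. Ann. Statist. 13, 984-997.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. Problems Inform. Transmission 16, 120-133.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040-1053.

Zhao, Z., Yao, W. (2012). Sequential design for nonparametric inference. Canad. J. Statist. 40, 362-377.
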